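# The Price of Universality in Polar Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many polar measurements are needed to recover, by successive cancellation, a sparse signal whose distribution on the prime field $\mathbb F_a$ is unknown. Abbe bounded this number, for very sparse signals, by $a-1$ times the Shannon limit. We show that the true factor is 1 for $a\le3$, exceeds 1 for every $a\ge5$, and grows as $(\log a)^{\varphi+o(1)}$, where $\varphi=(\sqrt5-1)/2$. It is attained by a deterministic matrix and an $O(n\log n)$ decoder that does not know the distribution.

The same tools show that the failure of universality can be total. For large $a$, the distributions with $(\log a)^{1/2+\delta}$ bits of entropy together require almost every component to be stored.

## I. Introduction

Polar codes [2], [3] compress a memoryless source to its entropy with a deterministic linear map and a decoder of low complexity. The components to be stored depend on the source distribution. In [1], Abbe studied this dependence and proposed the polar matrix as a universal sketching matrix for sparse signals. His construction uses asymptotically $a-1$ times the optimal number of measurements, while his numerical experiments come close to the optimum. He also found two ternary sources which together need rate at least $0.8174$, although neither has entropy above $0.8143$.

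For binary channels, the loss due to universality was bounded in [7]: the symmetric channels of capacity $1/2$ have a common polar code of best rate between $0.404$ and $0.482$. Conditions under which polarized sets are nested are given in [8], [9], [11]. The loss is removed in [10]–[12] by changing the construction. Polarization over the integers, the reals and the circle is studied, one source at a time, in [13]–[15]. To our knowledge, the factor $a-1$ has not been improved for the original matrix, and no lower bound growing with $a$ was known.

### A. Source polarization

Throughout, $a$ is prime, $\log=\log_2$ and $L=\log a$. Entropies are in base $a$, so one bit equals $1/L$. Distances between laws are in total variation.

A *source* is a pair $W=(X,Y)$ with $X\in\mathbb F_a$ and discrete side information $Y$. We write $H(W)=H(X|Y)$, and $P_e(W)$ for the least error probability in guessing $X$ from $Y$. From two independent copies, define
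$$W^-=(X_1+X_2;\,Y_1,Y_2),\qquad W^+=(X_2;\,Y_1,Y_2,X_1+X_2).$$
For a word $s$ in $\{-,+\}$, the source $W^s$ is obtained by applying the letters from left to right. Let $\omega$ be a uniformly random infinite word, and $\omega^m$ its prefix of length $m$.

**Theorem 1** ([3]–[6]).

1. $H(W^{\omega^m})$ is a martingale which converges almost surely to 0 or 1.
2. Let $z_m\in[0,1]$ be a function of $\omega^m$, with $z_{m+1}\le2z_m$ at each $-$ and $z_{m+1}\le z_m^2$ at each $+$. If $z_m$ converges almost surely to $z_\infty\in\{0,1\}$, then $\mathbb P\{z_m\le2^{-2^{\alpha m}}\}\to\mathbb P\{z_\infty=0\}$ for $0<\alpha<1/2$.

Let $n=2^m$, let $X^n$ be i.i.d. under $p$, and let $U^n=X^nG_n$ with $G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. The entropies $H(U_i|U^{i-1})$ are the numbers $H(p^s)$ with $|s|=m$. The *storage set* of [1] is $\mathcal S_{\delta,n}(p)=\{i:H(U_i|U^{i-1})\ge\delta\}$.

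### B. Goals

For a family $D$ of distributions, we study
$$C_{\rm pol}(D)=\lim_{n\to\infty}\frac1n\Big|\bigcup_{p\in D}\mathcal S_{\delta,n}(p)\Big|.\tag{1}$$
If an index of this union is not stored, successive cancellation fails with probability bounded away from 0 for some $p\in D$, even when the decoder knows $p$.

We ask how far $C_{\rm pol}(D)$ moves from the Shannon limit $\max_DH(p)$ as the alphabet grows, for the two families of [1]:
$$\mathrm{Spa}(a,\varepsilon)=\{p:p(0)\ge1-\varepsilon\},\qquad B_R=\{p:H(p)\le R\}.$$
For small $\varepsilon$, the Shannon limit of the first is the entropy of the spike $p_\varepsilon=(1-\varepsilon,\frac{\varepsilon}{a-1},\dots,\frac{\varepsilon}{a-1})$.

## II. Results

Theorem 2, in Section IV, shows that $C_{\rm pol}(B_R)\to1$ as $a\to\infty$ for every $R>0$, and even for $R=L^{-1/2+\delta}$. The exponent $1/2$ is sharp for the subset-sum distributions used in the proof.

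Theorem 3, in Section V, shows that as $\varepsilon\to0$,
$$C_{\rm pol}(\mathrm{Spa}(a,\varepsilon))=(\kappa_a(\varepsilon)+o(1))\,H(p_\varepsilon),$$
where $\kappa_a(2\varepsilon)=\kappa_a(\varepsilon)$. We have $\kappa_2=\kappa_3=1$, and $1<\kappa_a\le\log a$ for $a\ge5$. The main result is
$$\kappa_a=(\log a)^{\varphi+o(1)},\qquad\varphi=\frac{\sqrt5-1}{2}.$$

Theorem 4 attains this rate with a decoder that ignores the distribution.

## III. Compound rates and mathematical preliminaries

**Definition 1 (Ordering).** We write $W'\prec W$ if $W'$ has the law of $(X+Z,Y')$, where $(Z,Y')$ is independent of $X$ given $Y$.

This extends the convolution ordering of [1]. We identify two sources if each precedes the other.

**Lemma 1.** The relation $\prec$ is transitive and is preserved by both transforms, and $W'\prec W$ implies $H(W')\ge H(W)$. If $s$ has $i$ letters $+$ and $j$ letters $-$, then $W^s\prec W^{+^i-^j}$.

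*Proof.* The first statements follow by composing degradations, by degrading each copy separately, and by data processing. The last is from [16]. The source $W^{-+}$ is $X_3+X_4$ given $X_1+X_2+X_3+X_4$, whereas $W^{+-}$ is $X_3+X_4$ given both $X_1+X_3$ and $X_2+X_4$. Hence $W^{-+}\prec W^{+-}$, and we can move every $+$ to the front. ∎

We need a Bhattacharyya parameter whose recursion does not involve $a$.

**Definition 2.** Let $\zeta(W)$ be the infimum, over functions $\hat X(Y)$ and $r(Y)\in(0,1]$, of the expected *score*
$$\mathbb E\big[r\,1\{X=\hat X\}+r^{-1}1\{X\ne\hat X\}\big].$$

**Lemma 2.** We have $P_e\le\zeta\le2\sqrt{P_e}$, $\ \zeta(W^-)\le2\zeta(W)$ and $\zeta(W^+)\le\zeta(W)^2$.

*Proof.* The first inequality is clear, and a constant $r$ gives the second. The other two use the min-sum rule.

For $W^-$, add the two estimates and take $r=\max(r_1,r_2)$. The score is at most the sum of the two scores.

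For $W^+$, the copies give two estimates of $X_2$. If they agree, take $r=r_1r_2$. Otherwise keep the one with smaller $r_i$ and take $r=\min(r_1,r_2)/\max(r_1,r_2)$. In every case the score is at most the product of the two scores. ∎

The next lemma extends the branchwise bounds of [7] to infinite families. We write $D^s=\{W^s:W\in D\}$.

**Lemma 3.** For any family $D$ of sources, $H_m=\sup_DH(W^{\omega^m})$ converges almost surely to the indicator of an event. Call its probability $C_{\rm pol}(D)$; this agrees with (1) for every $\delta\in(0,1)$. Moreover:

1. $C_{\rm pol}(D)=\mathbb E\,C_{\rm pol}(D^{\omega^\tau})$ for every almost surely finite stopping time $\tau$.
2. $\sup_DH\le C_{\rm pol}(D)\le3\sup_D\zeta$.
3. For fixed $a$, $C_{\rm pol}$ is continuous for the Hausdorff distance between families.

*Proof.* Choose a countable subfamily with the same suprema for all words. Let $E$ be the event that the entropy of one of its members tends to 1. On $E$ we have $H_m\to1$. Theorem 1 gives $H_m\le\mathbb P(E|\omega^m)$, which tends to $1_E$. This proves the first statement, item 1, and the lower bound in item 2.

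For the upper bound, assume $z_0=\sup_D\zeta\le1/3$. Double $z$ at each $-$, square it at each $+$, and stop if it exceeds $1/2$. Then $2z-z^2$ is a supermartingale, so the process stops with probability at most $2z_0/(3/4)\le3z_0$. Otherwise $z$ converges, necessarily to 0. In that case $H_m\to0$ by Lemma 2 and Fano's inequality.

Finally, for every $m$,
$$\mathbb EH_m\le C_{\rm pol}(D)\le\mathbb E\min\Big(1,\,6\sup_D\sqrt{P_e(W^{\omega^m})}\Big).$$
Each letter at most doubles distances, so both bounds are continuous in $D$. Both tend to $C_{\rm pol}(D)$, since $P_e\le H\ln a$. This proves item 3. ∎

**Definition 3 (Coin sources).** A *coin of value* $v\in\mathbb F_a$ equals $0$ or $v$ according to a fair bit.

- $\mathrm{Sub}(a,h)$ is the family of laws of sums of at most $h$ independent coins.
- For a distribution $\pi$ on $\mathbb F_a$, the source $\Pi(\lambda,\pi)$ draws a Poisson$(\lambda)$ number of values from $\pi$. Then $Y$ is the multiset of nonzero values, and $X$ is the sum of independent coins with these values.

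We set $\Pi_\lambda=\{\Pi(\lambda,\pi)\}_\pi$, $\ \Gamma(\lambda)=C_{\rm pol}(\Pi_\lambda)$ and $\Gamma^+(\lambda)=C_{\rm pol}(\Pi_\lambda^+)$.

Note that $\Pi(\lambda,\pi)^-=\Pi(2\lambda,\pi)$. Since $\pi$ may put mass on 0, $\Gamma$ is nondecreasing.

For a finite list $Q$ in $\mathbb F_a$, with repetitions allowed, let
$$\langle Q\rangle_R=\Big\{\sum_{v\in Q}c_vv:\ c_v\in\mathbb Z,\ |c_v|\le R\Big\}.$$
The union of lists means their concatenation.

## IV. Universality in polarization over large alphabets

**Theorem 2.** Fix $\delta>0$ and let $a\to\infty$.

1. $C_{\rm pol}(\mathrm{Sub}(a,h))$ tends to 0 if $h\le L^{1/2-\delta}$, and to 1 if $h\ge L^{1/2+\delta}$. In particular, $C_{\rm pol}(B_R)\to1$ if $R\ge L^{-1/2+\delta}$.
2. $\sup_{\lambda\ge1/L}\Gamma(\lambda)/\lambda=L^{\varphi-1+o(1)}$.

The following picture guides the proof. The width of a $d$-dimensional Gaussian is multiplied by $\sqrt2$ at each $-$ and divided by $\sqrt2$ at each $+$. Its entropy therefore follows a random walk with steps of $d/2$ bits. A map from $\mathbb Z^d$ to $\mathbb F_a$ can be chosen so that dimensions merge, without loss of entropy, when the width reaches a prescribed size. An adversary who picks the source after seeing $\omega$ is thus a gambler who knows the future but may only lower his stake.

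We first define the initial stake $\Delta$ that he needs in order to reach $L$ bits. We then show that it is necessary and sufficient.

### A. The range of the walk

Fix an integer $b\ge3$, and let $L$ be large in terms of $b$. Put $\ell=\lceil\log L\rceil$ and $\beta=(b+2)/(b+1)$. We write $x\lessapprox y$ if $x\le L^{C/b}y$ for an absolute constant $C$, and $x\approx y$ if this holds both ways. Constants in $O(\cdot)$ may depend on $b$, except in $O(1/b)$ and $O(1/b^2)$.

A *block* is a run of $\ell^2$ consecutive letters. A word is *regular* if each of its blocks has at least $\ell^2/4$ letters of each sign. By Hoeffding's inequality, the first $L^4$ letters of $\omega$ are regular with probability $1-O(L^{-10})$.

Suppose that a number $\gamma\le2^{-2\ell^2}$ is at most doubled by letters of one sign and is squared by the others. After a regular block it is at most
$$(2^{\ell^2}\gamma)^{2^{\ell^2/4}}\le2^{-L^5}.\tag{2}$$

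The *walk* $w$ starts at 0, and moves by $+\frac12$ at each $-$ and by $-\frac12$ at each $+$.

**Definition 4 (Stages).** Let $r_0=\ell^{10}$ and $e_0=0$, and set
$$e_k=\lceil r_{k-1}/b\rceil,\qquad r_k=r_{k-1}+e_k.$$
Stage 0 is declared either *up*, with $I_0=[-r_0,0]$, or *down*, with $I_0=[0,r_0]$. It ends at $\tau_0=0$.

Stage $k$ ends at the first time $\tau_k>\tau_{k-1}$ at which the walk is at distance $e_k$ from $I_{k-1}$. It is up or down according to the side. The interval $I_k$, of length $r_k$, extends $I_{k-1}$ to the point reached.

Let $K$ be the largest index with $r_K\le L$. Let $N$ be the number of down stages among $1,\dots,K$, and set $\Delta=\beta^N$.

**Remark 1.** Let $j<k$ be successive up stages. Between $\tau_j$ and $\tau_k$, the walk goes at most $r_k$ below its starting point and ends $e_k$ above it. The mirror statement holds for successive down stages. Also $r_k\ge r_j+e_j$ and $(r_k+e_k)/r_k=\beta+O(\ell^{-10})$.

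**Lemma 4.** For either choice of stage 0, we have $K=O(\ell)$, $\ \Delta\le\beta^K\le L$, $\ \beta^K\approx L$ and $\mathbb P\{\tau_K>L^3\}=O(L^{-10})$. Moreover, $\Delta\approx L^{1/2}$ with probability $1-o(1)$, and
$$\mathbb E[1/\Delta]\approx L^{\varphi-1}.$$

*Proof.* We have $K=(1+O(1/b))\,b\ln L$ and $\beta<1+1/b$, which give the first three claims. Until $\tau_K$ the walk stays in $[-L,L]$. This lasts $L^3$ steps with probability $e^{-\Omega(L)}$.

By the gambler's ruin formula, stage $k$ differs in type from stage $k-1$ with probability
$$\frac{e_k}{r_{k-1}+2e_k}=\eta+O(\ell^{-10}),\qquad\eta=\frac1{b+2},$$
whatever the past. Up to a factor $1+o(1)$ in all probabilities, the types thus form a symmetric two-state Markov chain. Hence $N=(\frac12+o(1))K$ with probability $1-o(1)$.

Since $1/\beta=1-\eta$, the expectation of $1/\Delta$ is within a constant factor of the $K$-th power of the Perron eigenvalue of
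$$\begin{pmatrix}1-\eta&\eta\\\eta&1-\eta\end{pmatrix}\begin{pmatrix}1&0\\0&1-\eta\end{pmatrix}=I+\eta\begin{pmatrix}-1&1\\1&-2\end{pmatrix}+O(1/b^2).$$
The largest eigenvalue of the last matrix is $(\sqrt5-3)/2=\varphi-1$. ∎

### B. Components that need not be stored

**Definition 5.** A source has *type* $(d,\mu,R)$ if there are a fixed list $Q$ with $|Q|\le d$, a list $V(Y)$ with $\mathbb E|V|\le\mu$, and an estimate $\hat X(Y)$, such that $X-\hat X\in\langle Q\cup V\rangle_R$ almost surely.

The members of $\mathrm{Sub}(a,h)$ have type $(h,0,1)$, and those of $\Pi_\lambda$ have type $(0,\lambda,1)$. The next lemma shows that a letter $+$ trades random generators for fixed ones. Its greedy step is Chang's covering argument [17].

**Lemma 5.** Let $W$ have type $(d,\mu,R)$ with $R\ge1$, let $J\ge1$ be an integer, and put $R'=8JLR$. Then $W^-$ has type $(d,2\mu,2R)$, and $W^+$ has type
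$$\Big(d+3J\mu,\ \frac{3\mu\log(R'+1)}J,\ R'\Big).$$

*Proof.* The claim for $W^-$ is clear. Let $V,V_1,\dots,V_J$ be independent copies of the random list, and put $R_*=4LR$. Define
$$M_t=\langle V\rangle_{tR_*}\cap\langle Q\cup V_1\cup\dots\cup V_t\rangle_{tR_*},\qquad A_t=\langle V\rangle_{4R}\cap\langle Q\cup V_{t+1}\rangle_{4R}.$$
Choose by a fixed rule a maximal list $C_t=(c_1,\dots,c_j)$ in $A_t$ such that
$$M_t+\{0,c_1\}+\dots+\{0,c_j\}$$
has $2^j|M_t|$ elements. Then $j\le L$, so this set lies in $M_{t+1}$. By maximality, it meets its translate by any element of $A_t$. Hence
$$|C_t|\le\log\frac{|M_{t+1}|}{|M_t|},\qquad A_t\subseteq M_t-M_t+\langle C_t\rangle_1.$$

Since $\log|M_J|\le|V|\log(R'+1)$, some $t<J$ has $\mathbb E|C_t|\le\mu\log(R'+1)/J$. By Markov's inequality, we can fix values of $V_1,\dots,V_t$ of total length at most $3J\mu$, for which the conditional mean of $|C_t|$ is at most three times this bound. Append these values to $Q$ to form $Q'$.

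Now let $V_{t+1}$ and $V$ be the lists of the first and second copies in $W^+$. Then $C_t$ is a function of the side information. That information places $X_2$ in a known translate of $\langle Q\cup V\rangle_R$ and in a known translate of $\langle Q\cup V_{t+1}\rangle_R$. For any $\hat X$ in both,
$$X_2-\hat X\in\langle Q\cup V\rangle_{2R}\cap\langle Q\cup V_{t+1}\rangle_{2R}\subseteq\langle Q\rangle_{2R}+A_t\subseteq\langle Q'\cup C_t\rangle_{R'}.\qquad∎$$

Once the generators are fixed, we follow the source through the characters that can be estimated accurately.

**Definition 6.** A set $T\subseteq\mathbb F_a$ *confines* $W$ with error $\gamma$ if $\mathbb P\{X-\hat X(Y)\notin T\}\le\gamma$ for some estimate $\hat X$. Let $\|t\|$ be the distance from $t/a$ to the nearest integer, and put
$$\mathrm{Bohr}(T,x)=\{\xi\in\mathbb F_a:\|\xi t\|\le2^{-x}\ \ \forall t\in T\},\qquad g_T(x)=\log\frac a{|\mathrm{Bohr}(T,x)|}.$$

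**Lemma 6.** Let $T$ confine $W$ with error $\gamma<1$. Let $s$ be a word of length $m\le L^3$ whose walk never exceeds $r$ and ends at $-e$. Then some $T'$ confines $W^s$ with error $2^m\gamma+2^{-L^5}$ and satisfies
$$g_{T'}(r+e)\le g_T(r+\ell^2).$$

*Proof.* Let $A=\mathrm{Bohr}(T,r+\ell^2)$. Condition on the event that $X-\hat X\in T$ in all $2^m$ copies. Fix $\xi\in A$. Each copy gives an estimate of $\xi X/a\in\mathbb R/\mathbb Z$. The errors are i.i.d. real numbers in an interval of length $2^{1-r-\ell^2}$, and we shift the estimates to center them.

Propagate the estimates through the tree of copies. At a $-$, add them. At a $+$, take the midpoint of the short arc between the two estimates of $\xi X_2/a$. As long as all errors are at most $1/8$ in absolute value, they obey the linear rules $E_1+E_2$ and $(E_2-E_1)/2$.

At a node where the walk has height $w$, these rules give a linear form in the initial errors whose squared coefficients sum to $4^w$. By Hoeffding's inequality, its absolute value exceeds $2^{w-r}/8$ with probability at most $2\exp(-4^{\ell^2}/128)$. Summed over all nodes and all $\xi$, this is less than $2^{-L^5}$.

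Outside this event, every $\xi X/a$ with $\xi\in A$ is known at the root to within $2^{-r-e}/8$. Choose any $\hat X$ consistent with these estimates. Then $X-\hat X$ lies in
$$T'=\{t:\|\xi t\|\le2^{-r-e}\ \ \forall\xi\in A\},$$
and $A\subseteq\mathrm{Bohr}(T',r+e)$. ∎

The next lemma uses standard lattice point counting, as in [18]. Note that $g_T=0$ if $T\subseteq\{0\}$.

**Lemma 7.** If $T\not\subseteq\{0\}$ and $\ell^2<x\le x'$, then
$$g_T(x)\ge\min(L,\,x-\ell^2),\qquad g_T(x')\le\frac{x'}{x-\ell^2}\,g_T(x).$$

*Proof.* Let $\Lambda(\rho)$ be the set of points of sup norm at most $\rho$ in the lattice $\mathbb Z^T+\mathbb Z\,(t/a)_{t\in T}$. For $\rho<1/2$, it is in bijection with $\mathrm{Bohr}(T,-\log\rho)$, and so has at most $a$ points.

Let $\rho=2^{-x}$, and let $\nu$ be the dimension of the span of $\Lambda(\rho)$. If $\nu=0$, then $g_T(x)=g_T(x')=L$ and we are done. We also have $\nu\le L$. Otherwise $\lfloor L\rfloor+1$ independent points would have more than $a$ subset sums, all of norm below $1/2$.

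Choose a basis $u_1,\dots,u_\nu\in\Lambda(\rho)$ of the span with maximal determinant. Every $u\in\Lambda(\rho)$ then has coordinates in $[-1,1]$. The points $u+3\sum k_iu_i$, with $u\in\Lambda(\rho)$ and integers $0\le k_i<\lfloor1/(8L\rho)\rfloor$, are therefore distinct. Their norms are at most $3/8$, so there are at most $a$ of them. This gives
$$g_T(x)\ge\nu(x-\ell^2).\tag{3}$$

Let $\rho'=2^{-x'}$. By a volume comparison in the span, a maximal $\rho'$-separated subset of $\Lambda(\rho)$ has at most $(4\rho/\rho')^\nu$ points. The translates of $\Lambda(\rho')$ by these points cover $\Lambda(\rho)$. Thus $g_T(x')\le g_T(x)+\nu(x'-x+2)$, and (3) gives both claims. ∎

**Proposition 1.** Let $D$ consist of sources of type $(h,\lambda,1)$, with $\lambda\le L$. Take stage 0 down. Then
$$C_{\rm pol}(D)\le\mathbb P\{\Delta\le6d\}+O(L^{-10}),$$
where $d$ is a random variable independent of $\Delta$, with $\mathbb Ed\lessapprox h+\lambda$, and $d=h$ if $\lambda=0$.

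*Proof.* We use two blocks to prepare the source, and start the walk after them.

*First block.* Apply Lemma 5 with $J=\lceil L^{2/b}\rceil$. The radius stays below $2^{O(\ell^3)}$, so each $+$ multiplies $\mu$ by at most $L^{-1/b}$. Let $\mu_m$ start at $\lambda$, and be multiplied by 2 at each $-$ and by $L^{-1/b}$ at each $+$. Then $\mathbb E\mu_m\le2\lambda$ for $m\le\ell^2$. After the block, every source has type $(d,\mu_{\ell^2},2^{O(\ell^3)})$, where
$$d=h+3J\sum_{m<\ell^2}\mu_m.$$
This $d$ has the stated properties.

Assume from now on that the letters used form a regular word, that $\tau_K\le L^3$, and that $\Delta>6d$. In particular $d\le L$. By Lemmas 2–4, it suffices to show that every source has $P_e\le2^{-L^4}$ at time $\tau_K$.

*Second block.* Regularity gives $\mu_{\ell^2}\le2^{-2\ell^2}$. Flag the event that $V$ is nonempty. A $-$ is flagged if either copy is, and a $+$ only if both are. By (2), after the block the source is confined by $T_0=\langle Q\rangle_R$ with error $2^{-L^5}$, where $|Q|\le d$ and $R=2^{O(\ell^3)}$.

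Apply the pigeonhole principle to the points $(\xi v/a)_{v\in Q}$ of the torus, with boxes of side $1/\lceil2^xRL\rceil$. This gives
$$g_{T_0}(x)\le d\log\lceil2^xRL\rceil\le2dx\qquad(x\ge r_0).$$

*The stages.* At the end of each down stage $j$, we construct a confining set $T_j$ with
$$g_{T_j}(x)\le d_jx\qquad\text{for all }x\ge r_j+e_j,$$
starting from $d_0=2d$. Let $k$ be the next down stage. Remark 1 and Lemma 6 give $T_k$ with $g_{T_k}(r_k+e_k)\le d_j(r_k+\ell^2)$. By Lemma 7, we may take
$$d_k=d_j\,\frac{r_k+\ell^2}{r_k+e_k-\ell^2}=\frac{d_j}{\beta}\big(1+O(\ell^{-8})\big).$$

At the last down stage $k\le K$, we get $d_k\le3d/\Delta<1/2$. For $x=r_k+e_k\le2L$, this gives $g_{T_k}(x)<\min(L,x-\ell^2)$. Lemma 7 then forces $T_k\subseteq\{0\}$.

Each further letter at most doubles the error. At time $\tau_K$ it is therefore at most $(K+1)2^{L^3-L^5}\le2^{-L^4}$. ∎

### C. Components that must be stored

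We now follow the translations which leave a source almost unchanged.

**Definition 7.** Let $P$ be the law of $W$, and $P_t$ the law of $(X+t,Y)$. Let $\mathrm{tv}_W(t)$ be the distance between them, and let
$$\theta_W(t)=\max_{\pm}\|P_{\pm t}/P-1\|_{L^2(P)},$$
which is infinite if a density does not exist. A list $Q$ is *$y$-flat* for $W$ if
$$\theta_W(2^it)\le2^{\,i-y-4\ell^2}\qquad\text{for all }t\in Q\text{ and all integers }0\le i\le y.$$

A $y$-flat list is also flat at every smaller level.

**Lemma 8.** With $\theta=\theta_W$ and $\theta^\pm=\theta_{W^\pm}$,
$$1+\theta^+(t)^2\le(1+\theta(t)^2)^2,\tag{4}$$
$$1+\theta^-(t+t')^2\le(1+\theta(t)^2)(1+\theta(t')^2),\tag{5}$$
$$\theta^-(t)\le\theta(t)/\sqrt2,\tag{6}$$
$$\theta^-(t)\le\tfrac12\theta^-(2t)+\tfrac12\theta(t)^2.\tag{7}$$

*Proof.* The laws of $W^\pm$ are images of $P\otimes P$. Taking images replaces a density by a conditional expectation, which does not increase its $L^2$ norm.

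The translated laws in (4), (5) and (6) are the images of $P_{-t}\otimes P_t$, of $P_t\otimes P_{t'}$, and of $\frac12(P_t\otimes P+P\otimes P_t)$. The last of these is the usual proof of Stam's inequality [19].

For (7), let $P'$ be the law of $W^-$. Then $2(P'_t-P')$ equals $P'_{2t}-P'$ minus the image of $(P_t-P)\otimes(P_t-P)$. ∎

**Lemma 9.** Let $Q$ be $y$-flat for $W$, with $|Q|\le L$ and $0\le y\le4L$.

1. If $|s|\le2L^3$, and the walk of $s$ stays at or above $-y$ and ends at $w$, then $Q$ is $(y+w-1)$-flat for $W^s$.
2. After a regular block, $\theta\le2^{-3\ell^2}$ on $\langle Q\rangle_{2^y}$.
3. Let $\langle Q'\rangle_{2^{y'}}\subseteq\langle Q\rangle_{2^y}$, with $y'\le4L$ a positive integer. After two regular blocks, $Q'$ is $(y'-3\ell^2)$-flat.

*Proof.* 1. Suppose that $\theta(2^it)\le2^{i-y}\vartheta$ for $0\le i\le y$. After one letter, the same holds with $y$ moved as the walk moves, and with $\vartheta(1+\vartheta^2)$ in place of $\vartheta$. For a $+$, this is (4). For a $-$, use (6) when $i\le y$, and use (5) with two shifts $2^{i-1}t$ when $y<i\le y+\frac12$. Starting from $2^{-4\ell^2}$, the number $\vartheta$ at most doubles in $2L^3$ letters.

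2. Every element of $\langle Q\rangle_{2^y}$ is a sum of at most $L(4L+1)\le2^{\ell^2/4}$ terms $\pm2^it$ with $i\le y$. Each term has $\theta\le2^{-4\ell^2}$. By (4) and (5), each letter at most doubles the bound on $\theta$, and each $-$ also doubles the number of terms allowed.

3. Fix $t\in Q'$. After the first block,
$$\theta(2^it)\le2^{i-y'}u+v\qquad(0\le i\le y')$$
holds with $u=v=2^{-3\ell^2}$. While $v\le u\le1/2$, a $+$ preserves this with $(3u,2v)$ in place of $(u,v)$, by (4). For a $-$, iterate (7) and then use (6):
$$\theta^-(2^it)\le2^{i-y'}\theta^-(2^{y'}t)+\sum_{j=i}^{y'-1}2^{i-j-1}\theta(2^jt)^2\le2^{i-y'}(2u+u^2)+2v^2.$$
So a $-$ preserves it with $(3u,2v^2)$.

After the second block, $u=(3/8)^{\ell^2}\le2^{-\ell^2-1}$. Also $v\le2^{-L^5}$, by (2) applied to $2v$. Hence $\theta(2^it)\le2^{i-y'-\ell^2}$, as required. ∎

The next lemma merges dimensions with almost no loss of volume.

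**Lemma 10.** For $r_0\le y\le y'$ and any list $Q'$, there is a list $Q$ with
$$\langle Q'\rangle_{2^{y'}}\subseteq\langle Q\rangle_{2^y},\qquad|Q|\le\big(1+O(\ell^{-2})\big)\frac{y'}y\big(|Q'|+\ell^2\big).$$

*Proof.* Put $B=\ell^2$, $\ q=\lfloor2^{(y-1)/B}\rfloor$ and $m=\lceil y'/\log(q-1)\rceil-B$. Then $m\ge0$ and $m+B\le(1+O(\ell^{-2}))By'/y$.

Let $f_1,\dots,f_B$ be the standard basis of $\mathbb Z^B$, and let $f_{B+1}=0$. Define $Af_i=qf_i-f_{i+1}$. Modulo $A\mathbb Z^B$, we have $f_{i+1}\equiv q^if_1$ and $q^Bf_1\equiv0$. So every $z\in\mathbb Z^B$ can be written
$$z=xf_1+Az',\qquad0\le x<q^B,\qquad\|z'\|_\infty\le\frac{\|z\|_\infty+q^B}{q-1}.$$
If $\|z\|_\infty\le2^{y'}\le(q-1)^{m+B}$, then $m$ iterations leave a remainder of norm at most $2q^B\le2^y$. Thus $z$ is an integer combination, with coefficients at most $2^y$, of the $m+B$ vectors $A^jf_1$ $(0\le j<m)$ and $A^mf_i$ $(1\le i\le B)$.

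Split $Q'$ into groups of size $B$, padding with zeros. Each group defines a homomorphism $\mathbb Z^B\to\mathbb F_a$. Let $Q$ list the images of these vectors under all the homomorphisms. ∎

Coin sources can have infinite $\theta$, so a preparation is needed. It uses the Bernoulli part decomposition [20]. Let $n_0=\ell^{12}$.

**Lemma 11.** Let $|Q|\le L$, and suppose that
$$\mathrm{tv}_W(t)\le2^{-n_0-1}\qquad\text{for all }t\in Q.\tag{8}$$
If $s$ is regular of length $n_0$, then $W^s\prec W'$ for some $W'$ within distance $2^{-L^5}$ of a source for which $Q$ is $r_0$-flat.

*Proof.* By Lemma 1 we may take $s=+^i-^j$, with $j\ge n_0/4$. Each $+$ at most doubles $\mathrm{tv}$. Hence $V=W^{+^i}$ has $\mathrm{tv}_V(t)\le1/2$ on $Q$.

Let $P$ be the law of $V$, and let $\sigma(x,y)=\min(P(x,y),P(x+t,y))$. Then $\sigma$ has mass at least $1/2$, and
$$P(x,y)\ge\tfrac12\sigma(x,y)+\tfrac12\sigma(x-t,y).$$
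So $V\prec V_t$, where $V_t$ is a coin of value $t$ with probability at least $1/2$ and is 0 otherwise, and its side information tells which case occurred.

The source $V^{-^j}$ is a sum of $2^j$ copies of $V$. Assign $\lfloor2^j/L\rfloor$ copies to each $t\in Q$, and replace them by $V_t$. By Chernoff's bound, every $t$ receives at least $M=2^{\ell^{11}}$ coins, except with probability at most $2^{-L^5-1}$. Reveal and subtract everything but $M$ coins for each $t$. This gives $W'$, which outside the exceptional event is $\sum_{t\in Q}Z_tt$ with independent $Z_t\sim\mathrm{Bin}(M,1/2)$.

Within $M^{3/4}$ of the mean, consecutive binomial probabilities have ratio $1+O(M^{-1/4})$. Replace both tails by geometric tails of ratio $1-M^{-1/4}$, and renormalize. This moves the law by $O(M^{1/4}e^{-\sqrt M})$. For $i\le r_0$, a shift by $2^i$ now changes every probability by a factor $1+O(2^iM^{-1/4})$. The modified source thus has $\theta(2^it)=O(2^iM^{-1/4})$, so $Q$ is $r_0$-flat. ∎

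**Proposition 2.** Start the walk after $n_0$ letters, with stage 0 up, and let $\tau=n_0+\tau_K+3\ell^2$. Suppose that $\omega^\tau$ is regular and $\tau_K\le L^3$. Then there is a list $Q$ with $|Q|\lessapprox\Delta$ such that every $W$ satisfying (8) has $H(W^{\omega^\tau})\ge1-o(1)$, uniformly in $W$ and $\omega$.

*Proof.* Let $0=k_0<\dots<k_U\le K$ be the up stages, so that $U=K-N$. Put
$$y_i=r_{k_i}+e_{k_i},\qquad y_i'=r_{k_i}+5\ell^2\quad(i\le U),\qquad y'_{U+1}=\lceil3L\rceil.$$
By Remark 1, $y_i\le y'_{i+1}$. Starting from $Q_{U+1}=(1)$, use Lemma 10 to construct lists $Q_U,\dots,Q_0$ with
$$\langle Q_{i+1}\rangle_{2^{y'_{i+1}}}\subseteq\langle Q_i\rangle_{2^{y_i}}.$$
Since $U=O(\ell)$, all these lists have length at most
$$O(\ell^3)\prod_{i=0}^U\frac{y'_{i+1}}{y_i}=O(\ell^3)\,\frac L{r_0}\,\beta^{-U}\le L\beta^{-U}\lessapprox\Delta.$$

Take $Q=Q_0$. By Lemma 11, we may assume that $Q_0$ is $y_0$-flat when the walk starts. The remaining letters increase the distance incurred to at most $2^{2L^3-L^5}$.

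Suppose that $Q_i$ is $y_i$-flat at time $\tau_{k_i}$, with $i<U$, and let $k=k_{i+1}$. Two blocks later, $Q_{i+1}$ is $(r_k+2\ell^2)$-flat by Lemma 9.3, and the walk has moved by at most $\ell^2$. By Remark 1 and Lemma 9.1, $Q_{i+1}$ is $(r_k+e_k)$-flat at time $\tau_k$. By induction, $Q_U$ is $y_U$-flat at time $\tau_{k_U}$.

Two blocks later, the list $(1)$ is $(3L-3\ell^2)$-flat. From then until $\tau_K+2\ell^2$, the walk moves by at most $L+2\ell^2$, so this list is still $L$-flat. After one more block, Lemma 9.2 gives $\theta\le2^{-3\ell^2}$ on all of $\mathbb F_a$. Averaging over translations, the source is within distance $2^{-3\ell^2}$ of one in which $X$ is uniform and independent of $Y$. ∎

### D. Proof of Theorem 2

*Upper bounds.* Take $b$ large in terms of $\delta$. If $h\le L^{1/2-\delta}$, Proposition 1 and Lemma 4 give $C_{\rm pol}(\mathrm{Sub}(a,h))\to0$. For $1/L\le\lambda\le L$, they give
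$$\Gamma(\lambda)\le6\,\mathbb E[d]\,\mathbb E[1/\Delta]+O(L^{-10})\lessapprox\lambda L^{\varphi-1}.$$
For $\lambda>L$, this bound is trivial.

*Lower bounds.* Given $Q$ from Proposition 2, let $A$ list the $2n_0|Q|$ values $2^it$ with $t\in Q$ and $0\le i<2n_0$. For each $t$, coins with these values add up to $Zt$, where $Z$ is uniform on $\{0,\dots,4^{n_0}-1\}$. So the sum of all the coins of $A$ has $\mathrm{tv}(t)\le4^{-n_0}$ and satisfies (8).

With probability $1-o(1)$ we have $|A|\lessapprox L^{1/2}$. Lemma 3, applied at the stopping time $\tau$, now gives the lower bound in item 1. The claim on $B_R$ follows because $\mathrm{Sub}(a,h)\subseteq B_{h/L}$.

Next let $\pi$ be uniform on $A$, and let $\lambda\ge2n_0|A|$. Each entry of $A$ is drawn except with probability at most $e^{-2n_0}$. Thus $\Pi(\lambda,\pi)$ has $\mathrm{tv}(t)\le4^{-n_0}+2n_0e^{-2n_0}$ and also satisfies (8). For a suitable absolute constant $C$ and every $j\ge0$, we obtain
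$$\Gamma(2^jL^{C/b})\ge\tfrac12\,\mathbb P\{\Delta\le2^j\}-O(L^{-10}).$$
On the other hand,
$$\mathbb E[1/\Delta]\le\sum_{j=0}^{\ell}2^{1-j}\,\mathbb P\{\Delta\le2^j\}.$$
By Lemma 4, some $\lambda\ge1$ therefore has $\Gamma(\lambda)/\lambda\gtrapprox L^{\varphi-1}$. Since $b$ is arbitrary, item 2 follows. ∎

## V. Sketching and sparse recovery

### A. Universal prior

Define
$$\kappa_a(\varepsilon)=L\sum_{\lambda\in2^{\mathbb Z}\varepsilon}\frac{\Gamma^+(\lambda)}{2\lambda}.\tag{9}$$

**Theorem 3.** The function $\kappa_a$ is continuous, and $\kappa_a(2\varepsilon)=\kappa_a(\varepsilon)$. For fixed $a$ and $\varepsilon\to0$,
$$C_{\rm pol}(\mathrm{Spa}(a,\varepsilon))=(\kappa_a(\varepsilon)+o(1))\,H(p_\varepsilon).$$
Moreover:

1. $\kappa_2=\kappa_3=1$.
2. $1<\kappa_a(\varepsilon)\le\log a$ for all $a\ge5$ and all $\varepsilon$.
3. $\kappa_a(\varepsilon)=(\log a)^{\varphi+o(1)}$ as $a\to\infty$, uniformly in $\varepsilon$.

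### B. Interpretation of Theorem 3

Put $k=n\varepsilon$, and let $n\to\infty$ and then $\varepsilon\to0$. The number of measurements is
$$(\kappa_a(\varepsilon)+o(1))\,k\log_a(n/k).$$
For ternary signals, this halves the bound of [1] and reaches the Shannon limit. For $a=257$, the factor $256$ drops below $8.01$. From $a=5$ on, no ordering of distributions can close the gap, because the union of the storage sets is itself too large.

The proof of item 3 loses powers of $\log\log a$. For alphabets of practical size, item 2 is the usable bound.

### C. Proof of Theorem 3

*Two identities.* Let $W_\lambda$ be sources with $W_\lambda^-=W_{2\lambda}$. Since $H(W^+)=2H(W)-H(W^-)$, we have the telescoping sum
$$\sum_{\lambda\in2^{\mathbb Z}\varepsilon}\frac{H(W_\lambda^+)}{2\lambda}=\lim_{\lambda\to0}\frac{H(W_\lambda)}\lambda.\tag{10}$$
In the same way, Lemma 3.1 gives
$$\sum_{i\ge0}\frac{\Gamma^+(2^i\lambda)}{2^{i+1}\lambda}=\frac{\Gamma(\lambda)}\lambda.\tag{11}$$

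Let $W_\lambda$ be the erasure source, in which $X$ is uniform with probability $1-e^{-\lambda}$ and is known otherwise. It precedes every member of $\Pi_\lambda$, so
$$\Gamma^+(\lambda)\le H(W_\lambda^+)=(1-e^{-\lambda})^2.\tag{12}$$
Hence (9) converges locally uniformly, and $\kappa_a$ is continuous by Lemma 3.3. By (10), $\kappa_a\le L$.

*The sparse limit.* Let $D=\mathrm{Spa}(a,\varepsilon)$. Its members are the laws $p=(1-\varepsilon)\delta_0+\varepsilon\pi$, with $\pi$ arbitrary. Stop $\omega$ at its second $+$. With $\lambda=2^m\varepsilon$, this gives
$$C_{\rm pol}(D)=\sum_{m\ge1}\frac{\varepsilon}{2\lambda}\sum_{i+j=m-1}C_{\rm pol}\big(D^{-^j+-^i+}\big).\tag{13}$$

The source $p^{-^j+}$ is built from $2^{j+1}$ samples. Its symbol is the sum of the second half, and its side information is the total sum. Let $\gamma=2^{j+1}\varepsilon$. Except with probability at most $\gamma^2$, at most one sample is drawn from $\pi$. If there is one, of value $v$, then the total reveals $v$, and the symbol is a coin of value $v$. So $p^{-^j+}$ is within $O(\gamma^2)$ of $\Pi(\gamma,\pi)$.

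After $i$ further letters $-$, only the multiset of totals matters. Hence $D^{-^j+-^i}$ is within Hausdorff distance $O(2^i\gamma^2)=O(2^{-i}\lambda^2)$ of $\Pi_\lambda$. By Lemma 3.3, the inner sum in (13) is $m(\Gamma^+(\lambda)+o(1))$ as $\varepsilon\to0$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

For the other values of $\lambda$, start from $P_e(p^{-^j})\le2^j\varepsilon$. Lemma 2 gives $\zeta(p^{-^j+-^i+})\le4\lambda^2$, so the inner sum is at most $m\min(1,12\lambda^2)$. We have $m=\log(1/\varepsilon)+\log\lambda$ and $H(p_\varepsilon)\sim\varepsilon\log(1/\varepsilon)/L$. The asymptotic formula follows by dominated convergence.

*Items 1 and 2.* If $\pi(0)=0$, then (10) gives
$$L\sum_{\lambda\in2^{\mathbb Z}\varepsilon}\frac{H(\Pi(\lambda,\pi)^+)}{2\lambda}=1.\tag{14}$$
For $a\le3$, every coin of nonzero value is a translate of the coin of value 1. Thus $\Pi(\lambda,\delta_1)$ precedes all of $\Pi_\lambda$, and $\kappa_a=1$.

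In general $\Gamma^+(\lambda)\ge H(\Pi(\lambda,\pi)^+)$, so $\kappa_a\ge1$. Equality would force each term of (14) to be independent of $\pi$. Now let $a$ be odd and $\lambda\to0$. The leading contribution to the entropy comes from one coin in each copy, of values $V_1$ and $V_2$. Their sum determines both coins unless $V_1=\pm V_2$. In that case one bit remains with probability $1/2$. Hence
$$H(\Pi(\lambda,\pi)^+)=\frac{\lambda^2}{2L}\,\mathbb P\{V_1=\pm V_2\}+O(\lambda^3).$$
The probability is 1 for $\pi=\delta_1$, and $2/(a-1)$ for $\pi$ uniform on the nonzero elements. These differ when $a\ge5$.

*Item 3.* Choose $\lambda\in2^{\mathbb Z}\varepsilon$ in $[1/L,2/L)$. By (11) and (12), $\kappa_a(\varepsilon)\le L\,\Gamma(\lambda)/\lambda+1$. Conversely, (11) and the monotonicity of $\Gamma$ give $\kappa_a(\varepsilon)\ge L\,\Gamma(\lambda)/(2\lambda)$ for every $\lambda>0$. Theorem 2.2 concludes the proof. ∎

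### D. Reconstruction

We use the checkers of [1], which are extra stored components from which the decoder learns about the distribution. The convolutional path ordering is not needed.

**Theorem 4.** Fix $a$, $\ 0<\varepsilon<\varepsilon'<1$ and $0<\alpha<1/2$. There is a deterministic set of $(C_{\rm pol}(\mathrm{Spa}(a,\varepsilon'))+o(1))\,n$ components of $U^n$ from which $X^n$ can be recovered with probability $1-O(2^{-n^\alpha})$, for every $p\in\mathrm{Spa}(a,\varepsilon)$. The decoder does not know $p$ and uses $O(a^2n\log n)$ operations.

Letting $\varepsilon'/\varepsilon\to1$ gives the number of measurements in Section V-B.

*Proof.* Let $D=\mathrm{Spa}(a,\varepsilon')$ and $z_m=\sup_{q\in D}\zeta(q^{\omega^m})$. Minimizing over $r$ in Definition 2 gives $\zeta=\mathbb E\,2\sqrt{e(1-e)}$, where $e$ is the conditional error probability truncated at $1/2$. So $z_m$ has the same limit as $H_m$ in Lemma 3.

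Fix $\alpha'\in(\alpha,1/2)$, and store the indices at which $z_m>2^{-n^{\alpha'}}$. By Theorem 1.2, their density tends to $C_{\rm pol}(D)$. For every $q\in D$, the successive cancellation decoder designed for $q$ then fails on a set $F_q$ with $q^{\otimes n}(F_q)\le n2^{-n^{\alpha'}}$.

As checkers, also store the last $n'=\lceil n/\log n\rceil$ components. Since $G_n$ is triangular, they determine the last $n'$ samples. Let $N_x$ count the symbol $x$ among these samples, put $u=n^\alpha$, and decode with
$$\hat p(x)=\frac{N_x+u}{n'+au}.$$

By Bernstein's inequality, $|N_x-n'p(x)|\le\sqrt{2n'p(x)u}+u$ for all $x$, except with probability at most $2ae^{-u}$. On this event and for large $n$, we have $\hat p\in D$ and $\hat p(x)=\Omega(p(x)+u/n')$. It follows that $\chi^2(p\|\hat p)=O(u/n')$.

For each value $q$ of $\hat p$ with these properties, the Cauchy–Schwarz inequality gives
$$p^{\otimes n}(F_q)^2\le q^{\otimes n}(F_q)\,\big(1+\chi^2(p\|q)\big)^n\le n\,2^{-n^{\alpha'}+O(n^\alpha\log n)}.$$
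A union bound over the at most $(n+1)^a$ values of $\hat p$ completes the proof. ∎

## VI. Discussion and extensions

### A. Universal polar coding

The stored components can be used as parity checks for an additive noise channel, as in [1]. Theorem 2 then says that the additive channels of capacity at least $1-L^{-1/2+\delta}$ share only a vanishing fraction of good indices.

Our lower bounds concern the matrix $G_n$ under successive cancellation. They do not apply to other decoders or to the constructions of [10]–[12].

We have located the transition at $\sqrt{\log a}$ bits for subset-sum distributions. For the whole entropy ball, only one side is proved. The other side would need an analogue of Lemma 5 for arbitrary sources of small entropy.

### B. Sparse recovery and sketching

To first order, the cost of sketching a very sparse signal is the cost of locating its nonzero entries. Each bit of a location reaches the decoder as a coin whose value is that of the entry. Over $\mathbb F_2$ and $\mathbb F_3$ all such coins are alike, so universality is free to first order. Over larger fields, the additive relations among the values decide which components are needed. We do not know whether the periodic function $\kappa_a$ is constant for any $a\ge5$.
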